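# Oblivious noise is never much worse than Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model $y=X\beta^*+\eta$ with a random design $X\in\mathbb R^{n\times d}$, where all we know about the oblivious noise vector $\eta$ is that it lies in a given set $\Omega$. For the set of vectors with $\alpha n$ entries of magnitude at most $1$, d'Orsi, Novikov and Steurer showed that the optimal squared error is $\Theta(d/\alpha^2n)$, and that plain Gaussian noise is already a worst case.

We show that the second fact is a general law. For every $\Omega$ that is closed under shrinking entries, independent Gaussian noise with known variances is least favorable, up to logarithmic factors. In particular, suppose the set of inliers belongs to an arbitrary known increasing family $\mathcal F$. Let $N$ be the least value of $\sum_ip_i^2$ for which a random set with inclusion probabilities $p_i$ is likely to lie in $\mathcal F$. Then the optimal squared error is $\tilde\Theta(d/N)$ once $N\gtrsim d\log^2n$.

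For Gaussian designs with $d\ge\log n$ we also find the rate up to a constant factor. It is $d/\lambda$, where $\lambda$ is the principal Dirichlet eigenvalue of the noise set of $\mathcal F$, provided $\lambda\gtrsim d\log^3n$. The proofs combine a peeling estimator with a multiscale reduction to the Park–Pham theorem on thresholds.

## 1 Introduction

Consider the linear model $\mathbf y=\mathbf X\beta^*+\eta$, where the design $\mathbf X\in\mathbb R^{n\times d}$ is random and the noise $\eta\in\mathbb R^n$ is fixed by an adversary who does not see $\mathbf X$. (Boldface marks random variables.) Such *oblivious* noise allows consistent estimation even when many observations are grossly corrupted [TJSO14, BJKK17, SBRJ19].

For Gaussian designs, d'Orsi, Novikov and Steurer [dNS21] found the optimal rate under the assumption that $\alpha n$ entries of $\eta$, the *inliers*, have magnitude at most $1$. If $n\gtrsim d/\alpha^2$, the Huber loss estimator has squared error $O(d/\alpha^2n)$. Their matching lower bound uses the noise $N(0,\sigma^2\mathrm{Id})$ with $\sigma\asymp1/\alpha$. So an adversary who may put arbitrary values at hidden positions does no better than one who adds Gaussian noise and announces its variance.

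Is this a peculiarity of that one assumption? We might instead know that the inliers form a connected region of an image, that they contain a certain pattern in a network, or that several quantiles of the noise are bounded. For a general assumption of this kind there is no evident loss function to minimize. Nor is there an evident reason for the worst noise to have independent entries.

The earlier results we know of treat particular classes of noise. Huber [Hub64] identified least favorable laws for i.i.d. noise in the asymptotic regime by minimizing Fisher information. Foygel and Mackey [FM14] analyzed convex programs for structured corruptions. Diakonikolas et al. [DGK+25] studied exactly noiseless inliers, and Chen and d'Orsi [Cd22] studied the role of the design.

The closest work concerns independent noise with unknown variances. For a given variance profile, not knowing the variances can cost a polynomial factor [CDKL14]. This cost nearly disappears in mean estimation when two coordinates share each variance [CV24]. Compton and Schramm [CS26] gave nearly optimal regression rates for independent symmetric unimodal errors, a given number of which have bounded variance.

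We answer the question for all assumptions that bound the magnitudes of the noise entries. Our results are information-theoretic: the estimators know the assumption, and we make no claim about their running time.

### 1.1 Results about general noise sets

We call the design *regular* if its rows $\mathbf x_i$ are independent and, for every unit vector $u$, each $\langle\mathbf x_i,u\rangle$ has second moment at most $1$ and a density bounded by a constant $B\ge1$. Standard Gaussian rows qualify, as do all isotropic log-concave rows. Throughout, $n\ge2$, logarithms are natural, and constants depend only on $B$.

For a nonempty closed set $\Omega\subseteq\mathbb R^n$, the *minimax error* $R(\Omega)$ is the infimum of all $r$ for which some randomized estimator satisfies
$$\mathbb P\big(\|\hat{\boldsymbol\beta}-\beta^*\|^2\le r\big)\ge0.9\qquad\text{for all }\beta^*\in\mathbb R^d,\ \eta\in\Omega .$$

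The set $\Omega$ is *solid* if $\eta'\in\Omega$ whenever $\eta\in\Omega$ and $|\eta_i'|\le|\eta_i|$ for all $i$. It need not be convex or invariant under permutations. Define
$$N_k(\Omega)=\inf\sum_{i:\,\sigma_i>0}\sigma_i^{-2},$$
where the infimum is over all $\sigma\in[0,\infty)^n$ with at most $k$ zero entries such that $N(0,\operatorname{diag}(\sigma_i^2))$ gives $\Omega$ probability at least $0.9$. This is the least total precision of independent Gaussian noise that typically satisfies our assumption. We allow some noiseless observations because fewer than $d$ of them cannot determine $\beta^*$. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**Theorem 1.1** (Gaussian noise is nearly least favorable). *Let $\mathbf X$ be regular, and let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and solid. Then, with $k=Cd\log^2n$,*
$$\frac{c\,d}{N_{d/2}(\Omega)}\;\le\;R(\Omega)\;\le\;\frac{C\,d\log^7n}{N_k(\Omega)} .$$

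The lower bound is the usual one for regression with known variances. The content of the theorem is the upper bound. Hiding the variances, or using dependent, asymmetric or heavy-tailed noise, gains the adversary only logarithmic factors in the error and in the number of noiseless observations. We have not optimized the powers of $\log n$.

### 1.2 Results about structured inliers

Let $\mathcal F$ be a nonempty family of subsets of $[n]$ that is closed under taking supersets, and let
$$\Omega_{\mathcal F}=\big\{\eta:\{i:|\eta_i|\le1\}\in\mathcal F\big\}.$$
For $p\in[0,1]^n$, let $\mathbf S_p$ contain each $i$ independently with probability $p_i$. The *$\ell_2$-threshold* of $\mathcal F$ is
$$N(\mathcal F)=\min\big\{\|p\|^2:\mathbb P(\mathbf S_p\in\mathcal F)\ge0.9\big\}.$$

**Corollary 1.2** (Guarantees for an arbitrary family of inlier sets). *For regular designs, $R(\Omega_{\mathcal F})\ge cd/N(\mathcal F)$. If $N(\mathcal F)\ge Cd\log^2n$, then also*
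$$R(\Omega_{\mathcal F})\le\frac{Cd\log^7n}{N(\mathcal F)} .$$

So $N(\mathcal F)$ is the effective sample size. The following values are verified in Appendix B.

| Observations | The inliers contain | $N(\mathcal F)$ |
|---|---|---|
| $[n]$ | at least $\alpha n\ge1$ elements | $\Theta(\alpha^2n)$ |
| pixels of an $L\times L$ grid | a left-to-right path | $\Theta(L)$ |
| edges of the complete graph $K_v$ | $v/\ell$ vertex-disjoint $\ell$-cycles ($\ell\ge3$ fixed, $\ell$ dividing $v$) | $\tilde\Theta(v^{2/\ell})$ |

The first row is the model of [dNS21]. The other two guarantee only $\Theta(\sqrt n)$ inliers. By the first row, no estimator that ignores the order of the observations is consistent for them under Gaussian design, and this includes the Huber loss estimator. Yet a path gives nearly the rate of an oracle that knows the inliers, and cycles give a range of intermediate rates.

For Gaussian designs we can remove the logarithms from the rate. The *principal Dirichlet eigenvalue* of the noise set is
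$$\lambda(\mathcal F)=\inf\big\{\|\nabla f\|_2^2:\ f\in H^1(\mathbb R^n),\ \|f\|_2=1,\ f=0\text{ outside }\Omega_{\mathcal F}\big\}.$$

**Theorem 1.3** (Sharp rate for Gaussian design). *Let $\mathbf X$ have i.i.d. standard Gaussian entries, and suppose $\lambda(\mathcal F)\ge Cd\log^3n$. Then*
$$\frac{c\,d}{\lambda(\mathcal F)}\le R(\Omega_{\mathcal F})\le\frac{C\,(d+\log n)}{\lambda(\mathcal F)} .$$

## 2 Techniques

**Ordering the noise set.** At a wrong candidate $\beta^*-z$, the residual is $\eta+\mathbf Xz$. We view this as one step of a random walk from $\eta$. Looking for a residual in $\Omega$ is not enough, since a walk that starts deep inside $\Omega$ stays there.

We therefore order $\Omega$ by depth, as in the degeneracy ordering of a graph. We repeatedly delete the points from which a step almost always leaves the remaining set, and we output the candidate whose residual is deleted last. This works unless some part of $\Omega$ is never deleted. We call such a part a *trap*.

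**From a trap to independent noise.** The walk stays in a trap for $m$ steps with probability at least $e^{-Km}$, where $K\asymp d\log n$. Meanwhile each coordinate spreads over a range of length $\sqrt m$. We trade this small probability for about $Km$ *pinned* coordinates, which we no longer require to spread beyond that scale. They contribute about $Km\cdot(1/\sqrt m)^2=K$ to the total precision, so all scales contribute equally.

The pinned coordinates at one scale depend on the walk at larger scales. If consecutive scales differ by a polylogarithmic factor, the entropy of these choices is negligible at the next scale, and they can be fixed in turn. What remains is a first-moment condition on a product measure. The Park–Pham theorem [PP24], formerly the Kahn–Kalai conjecture, turns it into a statement that holds with probability $0.9$.

The pinning step adapts the maximal-set argument from the theory of spread families [ALWZ21]; see [FKNP21] for the connection of that theory to thresholds.

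**Removing the logarithms.** For Gaussian designs the walk is a sampled Brownian motion, and a trap yields a function of small Dirichlet energy. That function spills out of $\Omega_{\mathcal F}$ in a few coordinates, which we repair with a partition of unity. We then estimate $\beta^*$ one direction at a time, treating the other directions as noise, as the coordinate-wise median algorithm of [dNS21] does.

## 3 Estimation guarantees from peeling

Fix a scale $\varepsilon>0$ and a number $M\ge n$ that exceeds a large constant. Put
$$Z=\{z\in\varepsilon M^{-5}\mathbb Z^d:\varepsilon\le\|z\|\le\varepsilon M^{10}\},\qquad K=17d\log M,$$
$$Q(\eta,A)=\frac1{|Z|}\sum_{z\in Z}\mathbb P(\eta+\mathbf Xz\in A),\qquad\Omega^+=\Omega+[-\varepsilon M^{-2},\varepsilon M^{-2}]^n .$$
Since $|Z|\le M^{16d}$, we have $|Z|e^{-K}\le1/M$.

**Definition 3.1.** A *trap* is a nonempty Borel set $T$ with $Q(\eta,T)\ge e^{-K}$ for all $\eta\in T$.

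**Theorem 3.2** (Error bound from the absence of traps). *Let $\mathbf X$ be regular. Let $\Omega$ be a nonempty closed set in which every vector has at least $3d$ entries of magnitude at most $M\varepsilon$. If $\Omega^+$ contains no trap, then some estimator satisfies $\|\hat{\boldsymbol\beta}-\beta^*\|\le2\varepsilon$ with probability at least $1-4/M$, for all $\beta^*\in\mathbb R^d$ and $\eta\in\Omega$.*

*Proof.* By scaling, let $\varepsilon=1$. Note that $d\le n\le M$. Define Borel sets
$$A_0=\Omega^+,\qquad A_{j+1}=\{\eta\in A_j:Q(\eta,A_j)\ge e^{-K}\}.$$
By continuity of measure, $\bigcap_jA_j$ is either a trap or empty, so it is empty. Let the *rank* of $\eta\in\Omega^+$ be the largest $j$ with $\eta\in A_j$, and give all other points rank $-1$. A point $\eta$ of rank $j\ge0$ satisfies $Q(\eta,A_j)<e^{-K}$.

The estimator draws $\mathbf w\sim N(0,M^{-6}\mathrm{Id})$. It outputs a point $\beta\in M^{-5}\mathbb Z^d$ that maximizes the rank of $\mathbf y+\mathbf w-\mathbf X\beta$, or $0$ if there is no maximizer.

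Let $\beta_0$ be a lattice point nearest to $\beta^*$. Replacing $\beta^*$ by $\beta_0$ changes the law of $(\mathbf X,\mathbf y+\mathbf w)$ in total variation by at most
$$M^3\,\mathbb E\|\mathbf X(\beta^*-\beta_0)\|\le M^{-2}\sqrt{nd}\le1/M.$$
So we analyze the case $\beta^*=\beta_0$. Except with probability $1/M$, we have $\|\mathbf w\|_\infty\le M^{-2}$. Fix such a $w$ and let $\eta'=\eta+w\in\Omega^+$. The residual at $\beta_0-z$ is $\eta'+\mathbf Xz$.

By a union bound, the probability that some $z\in Z$ gives rank at least that of $\eta'$ is at most $|Z|e^{-K}\le1/M$.

It remains to exclude longer vectors $z$. Every point of $\Omega^+$ has $3d$ entries of magnitude at most $2M$, so
$$\mathbb P(\eta'+\mathbf Xz\in\Omega^+)\le\binom n{3d}\Big(\frac{4BM}{\|z\|}\Big)^{3d}\le\Big(\frac{4BM^2}{\|z\|}\Big)^{3d}.$$
The shell $s<\|z\|\le2s$ has at most $(5sM^5)^d$ lattice points, and so contributes at most $(320B^3M^{11}/s^2)^d$. The sum over $s=2^jM^{10}$, $j\ge0$, is at most $1/M$.

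Outside these events a maximizer exists, and every maximizer is within distance $1$ of $\beta_0$. Finally, $\|\beta_0-\beta^*\|\le1$. ∎

## 4 Gaussian noise from traps

In this section $\varepsilon=1$ and $M=n$, where $n$ exceeds a large constant. Thus $K=17d\log n$. Write $\tau=n^{-2}$.

**Theorem 4.1** (Traps yield Gaussian noise). *Let $\mathbf X$ be regular and let $\Omega$ be closed and solid. If $\Omega^+$ contains a trap, then $N_k(\Omega)=O(d\log^7n)$ for some $k=O(d\log^2n)$.*

A *cell* is a pair $(i,\ell)\in[n]\times\{0,\dots,n^3-1\}$, and $i$ is its *row*. Let $\operatorname{cells}(\eta)$ be the set of cells with $\ell\tau\le|\eta_i|<(\ell+1)\tau$. Entries with $|\eta_i|\ge n$ occupy no cell.

A set of cells is *simple* if it has at most one cell in each row. A *cover* is a collection $\mathcal G$ of simple sets such that $\operatorname{cells}(\eta)$ contains a member of $\mathcal G$ for every $\eta\in\Omega^+$. An *array* $q$ assigns a number $q_u\ge0$ to each cell $u$, and we write $q^G=\prod_{u\in G}q_u$. We call $q$ *heavy* if
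$$\sum_{G\in\mathcal G}q^G\ge1\qquad\text{for every cover }\mathcal G .$$
Increasing entries preserves heaviness. For $\eta\in\Omega^+$, the indicator of $\operatorname{cells}(\eta)$ is heavy.

### 4.1 Pinning at one scale

**Lemma 4.2** (Pinning). *Let $\mathbf q$ be a bounded random array with independent rows that is heavy with probability at least $e^{-L}$, and let $\gamma>0$. There is a set $W$ of at most $L/\gamma$ rows with the following property. A deterministic array $\bar q$ is heavy whenever $\bar q\ge e^\gamma\,\mathbb E\mathbf q$ in the rows outside $W$ and $\bar q\ge\mathbf q$ almost surely in the rows of $W$.*

*Proof.* Let $H$ be the event that $\mathbf q$ is heavy, and let $\mu=e^\gamma\mathbb E\mathbf q$. Among simple sets $G$ with $\mu^G>0$, choose $G_0$ to maximize
$$\psi(G)=\mathbb E[1_H\,\mathbf q^G]/\mu^G .$$
We have $\psi(\emptyset)\ge e^{-L}$, and independence gives $\psi(G)\le e^{-\gamma|G|}$. Hence $|G_0|\le L/\gamma$. Let $W$ be the set of rows of $G_0$.

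Let $\tilde{\mathbb E}$ denote expectation under the probability measure with density proportional to $1_H\mathbf q^{G_0}$. If $G$ is simple and avoids the rows of $W$, maximality gives
$$\tilde{\mathbb E}\,\mathbf q^G=\mu^G\,\frac{\psi(G\cup G_0)}{\psi(G_0)}\le\mu^G .$$
(If $\mu^G=0$, then $\mathbf q^G=0$ almost surely and the bound still holds.) Bounding the cells in the rows of $W$ pointwise, we get $\tilde{\mathbb E}\,\mathbf q^G\le\bar q^G$ for every simple $G$. Under the new measure $\mathbf q$ is almost surely heavy. So every cover satisfies $1\le\tilde{\mathbb E}\sum_{G}\mathbf q^G\le\sum_{G}\bar q^G$. ∎

### 4.2 Pinning at all scales

We use the following consequence of theorems of Rogozin and Ball.

**Fact 4.3** (see [RV15]). *If $m$ independent real random variables have densities bounded by $B$, then their sum has a density bounded by $B\sqrt{2/m}$.*

**Lemma 4.4** (A flat heavy array). *Suppose $\Omega^+$ contains a trap $T$. Then there are a set $W_0$ of $O(d\log^2n)$ rows and numbers $\kappa_i\in[n^{-1/2},1]$ for $i\notin W_0$, with $\sum_i\kappa_i^2=O(d\log^5n)$, such that the following array is heavy: it equals $3$ in the rows of $W_0$, and $9B\tau\kappa_i$ in each other row $i$.*

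*Proof.* For a word $\omega=(z_1,\dots,z_m)\in Z^m$, let $\boldsymbol\xi_\omega=\sum_j\mathbf X^{(j)}z_j$, where the $\mathbf X^{(j)}$ are independent copies of $\mathbf X$. This vector has independent entries. Define the array
$$q^{\eta,\omega}_u=\mathbb P\big(u\in\operatorname{cells}(\eta+\boldsymbol\xi_\omega)\big).$$
Its $i$th row depends on $\eta$ only through $\eta_i$. Concatenating words gives
$$\mathbb E\,q^{\eta+\boldsymbol\xi_{\omega'},\,\omega}=q^{\eta,\,\omega'\omega}.\tag{4.1}$$

Set
$$J=\lceil\log n\rceil+1,\qquad D=\lceil2+4J\log(n+1)\rceil,\qquad m_j=\sum_{0\le a<j}D^a .$$
Let $b_0=1$, and let $b_j=3B\tau D^{-(j-1)/2}$ for $j\ge1$. All $z\in Z$ have norm at least $1$, so Fact 4.3 gives
$$q^{\eta,\omega}\le b_j\qquad\text{for all }\eta\text{ and all }\omega\in Z^{m_j}.\tag{4.2}$$

A *label of level $j$* consists of a word $\omega\in Z^{m_j}$ and disjoint sets of rows $W_0,\dots,W_{j-1}$ with $|W_a|\le2KJD^a$. The *array of the label at $\eta$* equals $e^{j/J}b_a$ in the rows of $W_a$, and $e^{j/J}q^{\eta,\omega}$ in all other rows. We have $\log|Z|\le K$ and $m_j\le2D^{j-1}$. So the logarithm of the number of labels of level $j$ is at most
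$$Km_j\big(1+2J\log(n+1)\big)\le KD^j.\tag{4.3}$$

We claim that for all $0\le j\le J$ and all $\eta\in T$, some label of level $j$ has a heavy array at $\eta$. For $j=0$ the array is the indicator of $\operatorname{cells}(\eta)$, which is heavy.

Assume the claim for some $j<J$, and fix $\eta\in T$. After $D^j$ steps from $\eta$, the walk with kernel $Q$ is in $T$ with probability at least $e^{-KD^j}$. By averaging, some word $\omega'\in Z^{D^j}$ satisfies
$$\mathbb P(\eta+\boldsymbol\xi_{\omega'}\in T)\ge e^{-KD^j}.$$
By the induction hypothesis and (4.3), there is a single label $(\omega,W_0,\dots,W_{j-1})$ whose array $\mathbf q$ at $\eta+\boldsymbol\xi_{\omega'}$ is heavy with probability at least $e^{-2KD^j}$.

The rows of $\mathbf q$ are independent. Lemma 4.2 with $\gamma=1/J$ gives a set $W$ of at most $2KJD^j$ rows. Put $W_j=W\setminus\bigcup_{a<j}W_a$, and let $\bar q$ be the array at $\eta$ of the level-$(j+1)$ label $(\omega'\omega,W_0,\dots,W_j)$. Then:

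- In the rows of $W_0,\dots,W_{j-1}$, the array $\mathbf q$ is deterministic and $\bar q=e^\gamma\mathbf q$.
- In the rows of $W_j$, we have $\bar q\ge\mathbf q$ by (4.2).
- In all other rows, $\bar q=e^\gamma\mathbb E\mathbf q$ by (4.1).

So $\bar q$ is heavy, which proves the claim.

Now take a heavy array of level $J$. Let $\kappa_i=\max\{D^{-(a-1)/2},n^{-1/2}\}$ for $i\in W_a$ with $1\le a<J$, and let $\kappa_i=n^{-1/2}$ for rows in no $W_a$. By (4.2) and $D^{J-1}\ge n$, the array in the statement dominates this heavy array. Finally, $|W_0|\le2KJ$ and
$$\sum_i\kappa_i^2\le1+\sum_{a=1}^{J-1}2KJD^a\cdot D^{-(a-1)}\le1+2KJ^2D=O(d\log^5n).\qquad∎$$

### 4.3 From a heavy array to Gaussian noise

**Theorem 4.5** (Park–Pham [PP24]). *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal H$ be a nonempty family of subsets of a finite set, each of size at most $n$, and let $p\in(0,1)$. Suppose $\sum_{G\in\mathcal G}p^{|G|}>1/2$ whenever every member of $\mathcal H$ contains a member of $\mathcal G$. Then a random set that includes each element independently with probability $\min\{1,C_0p\log n\}$ contains a member of $\mathcal H$ with probability at least $1/2$.*

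We need a version with unequal probabilities. Such versions are known [PV23], and we include the short reduction.

**Lemma 4.6.** *Let $q$ be a heavy array with positive entries. Select each cell $u$ independently with probability at least $1-\exp(-28C_0q_u\log n)$. With probability at least $0.99$, there is $\eta\in\Omega^+$ all of whose cells are selected.*

*Proof.* Choose $0<p\le\min_uq_u$ with $C_0p\log n\le1/2$. Replace each cell $u$ by $r_u=\lceil q_u/p\rceil\le2q_u/p$ copies. Let $\mathcal H$ consist of all sets obtained from some $\operatorname{cells}(\eta)$, $\eta\in\Omega^+$, by taking one copy of each of its cells.

Suppose every member of $\mathcal H$ contains a member of $\mathcal G$. Mark one copy of each cell, uniformly and independently. The members of $\mathcal G$ that are fully marked and project to simple sets give a cover. Applying heaviness and taking expectations, we get
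$$1\le\sum_{G\in\mathcal G}\prod_{u\in G}\frac{q_u}{r_u}\le\sum_{G\in\mathcal G}p^{|G|}.$$
So Theorem 4.5 applies. Its random set contains a copy of $u$ with probability
$$1-(1-C_0p\log n)^{r_u}\le1-\exp(-4C_0q_u\log n).$$
The union of seven independent such sets fails with probability at most $2^{-7}$. ∎

*Proof of Theorem 4.1.* Take the array from Lemma 4.4 and put $\theta_i=28C_0\cdot9B\kappa_i\log n$. For each $i\notin W_0$, run an independent Poisson process of rate $\theta_i$ on $[0,\infty)$, and let $\mathbf e_i$ be its first point. Select the cell $(i,\ell)$ if this process has a point in $[\ell\tau,(\ell+1)\tau)$. For $i\in W_0$, select all cells and set $\mathbf e_i=0$.

By Lemma 4.6, with probability at least $0.99$ some $\eta\in\Omega^+$ satisfies $|\eta_i|\ge\min\{n,\mathbf e_i-\tau\}$ for all $i$. Also $\mathbb P(\max_i\mathbf e_i>n)\le ne^{-\sqrt n}\le0.01$. Since $\Omega$ is solid, the vector with entries $(\mathbf e_i-2\tau)_+$ lies in $\Omega$ with probability at least $0.98$.

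The event that $\mathbf e_i\ge2\tau$ for all $i\notin W_0$ has probability at least $1-2\tau\sum_i\theta_i\ge0.99$. Conditioned on it, that vector has the law of $\mathbf e$, because exponential variables are memoryless. Hence $\mathbb P(\mathbf e\in\Omega)\ge0.97$.

A standard Gaussian $\mathbf g$ satisfies $\mathbb P(|\mathbf g|>x)\le e^{-x/2}$ for $x\ge0$, since the hazard rate of $|\mathbf g|$ is at least $\sqrt{2/\pi}$. Put $\sigma_i=1/(2\theta_i)$ outside $W_0$ and $\sigma_i=0$ on $W_0$. We can then couple independent standard Gaussians with $\mathbf e$ so that $|\sigma_i\mathbf g_i|\le\mathbf e_i$ for all $i$. By solidity, $(\sigma_i\mathbf g_i)_i\in\Omega$ with probability at least $0.97$. The total precision is $4\sum_i\theta_i^2=O(d\log^7n)$. ∎

**Putting things together.**

*Proof of Theorem 1.1.* The lower bound is proved in Appendix A. For the upper bound, choose $C$ so large that $k$ exceeds $3d$, the value of $k$ in Theorem 4.1, and the constant lower bounds on $n$ used above. If $n\le k$, then $N_k(\Omega)=0$ and there is nothing to prove.

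Otherwise let $C'$ be a large constant, and take any $\varepsilon>0$ with $\varepsilon^2N_k(\Omega)>C'd\log^7n$. It suffices to show $R(\Omega)\le4\varepsilon^2$. After replacing $\Omega$ by $\Omega/\varepsilon$, we may assume $\varepsilon=1$.

Suppose some $\eta\in\Omega$ had fewer than $3d$ entries of magnitude at most $n$. Take $\sigma_i=0$ on those entries and $\sigma_i=\sqrt n$ elsewhere. This noise is dominated by $\eta$ with probability at least $1-2ne^{-n/2}$, so $N_k(\Omega)\le1$, a contradiction.

By Theorem 4.1, $\Omega^+$ contains no trap. Theorem 3.2 with $M=n$ now gives the estimator. ∎

## 5 Sharp rates via the Dirichlet eigenvalue

In this section the design is Gaussian, $n$ exceeds a large constant, and $\lambda=\lambda(\mathcal F)$. For $a>0$ and $W\subseteq[n]$, define
$$V_a(\eta)=\min_{S\in\mathcal F}\big|\{i\in S:|\eta_i|>a\}\big|,$$
$$\Gamma_W(a)=\{\eta:\text{some }S\in\mathcal F\text{ has }|\eta_i|\le a\text{ for all }i\in S\setminus W\}.$$
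Every $g\in H^1(\mathbb R^n)$ that vanishes outside $\Gamma_W(a)$ satisfies
$$\lambda\|g\|_2^2\le a^2\|\nabla g\|_2^2+\tfrac{\pi^2}4|W|\,\|g\|_2^2.\tag{5.1}$$
To see this, scale to $a=1$ and freeze the arguments of $g$ in $W$. Multiply the resulting function of $\eta_{[n]\setminus W}$ by $\prod_{i\in W}\cos(\pi\eta_i/2)1_{|\eta_i|\le1}$. The product vanishes outside $\Omega_{\mathcal F}$. Apply the definition of $\lambda$ to it and integrate over the frozen arguments.

If $W=S\in\mathcal F$, then $\Gamma_W(a)=\mathbb R^n$. So (5.1) also gives
$$\lambda\le\tfrac{\pi^2}4|S|\qquad\text{for all }S\in\mathcal F.\tag{5.2}$$

**Lemma 5.1** (Repairing a few entries). *Every $f\in H^1(\mathbb R^n)$ with $\|f\|_2=1$ satisfies*
$$\lambda\lesssim\|\nabla f\|_2^2+\log^2n\int(1+V_4)f^2 .$$

*Proof.* Let $\rho_W(\eta)$ be the Euclidean distance from $\eta$ to $\Gamma_W(4)$, so that
$$\rho_W^2=\min_{S\in\mathcal F}\sum_{i\in S\setminus W}(|\eta_i|-4)_+^2.$$
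Define weights $w_W=n^{-2|W|-5\rho_W^2}$ and probabilities $\mu_W=w_W/\sum_{W'}w_{W'}$, both functions of $\eta$.

Some $W$ of size $V_4$ has $\rho_W=0$, so $\sum_Ww_W\ge n^{-2V_4}$. Hence
$$\sum_W\mu_W\,n^{|W|+5\rho_W^2}\le(1+1/n)^n\,n^{2V_4}\le n^{2V_4+1},$$
and Jensen's inequality gives
$$\sum_W\mu_W\big(|W|+5\rho_W^2\big)\le2V_4+1.\tag{5.3}$$
The vector $\nabla\log\mu_W$ equals $\nabla\log w_W$ minus its $\mu$-average, and $|\nabla\rho_W|\le1$. So, almost everywhere,
$$\sum_W|\nabla\sqrt{\mu_W}|^2\le\tfrac14\sum_W\mu_W|\nabla\log w_W|^2\le5(2V_4+1)\log^2n.\tag{5.4}$$

Suppose $\eta\notin\Gamma_W(5)$. Then the set $S$ attaining $\rho_W$ contains some $i\notin W$ with $|\eta_i|>5$, and therefore $w_{W\cup\{i\}}\ge n^3w_W$. Each set arises as $W\cup\{i\}$ in at most $n$ ways. So the sets $W$ with $\eta\notin\Gamma_W(5)$ have total $\mu$-probability at most $n^{-2}\le1/2$.

Let $\zeta_W=(1-\operatorname{dist}(\cdot,\Gamma_W(5)))_+$ and $g_W=\zeta_W\sqrt{\mu_W}\,f$. Then $g_W$ vanishes outside $\Gamma_W(6)$, and $\sum_W\|g_W\|_2^2\ge1/2$. By (5.4),
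$$\sum_W\|\nabla g_W\|_2^2\le3\Big(1+\|\nabla f\|_2^2+5\log^2n\int(2V_4+1)f^2\Big).$$
By (5.3), $\sum_W|W|\,\|g_W\|_2^2\le\int(2V_4+1)f^2$. Summing (5.1) over $W$ finishes the proof. ∎

**Lemma 5.2** (Traps bound the eigenvalue). *Let $T$ be a trap for a Gaussian design of any dimension, with parameters $\varepsilon\le1/\log n$ and $K$. If $V_3\le k$ on $T$, then*
$$\lambda\le C_1\big(K/\varepsilon^2+k\log^2n\big),$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* Let $P_t$ denote convolution with $N(0,t\,\mathrm{Id})$. The kernel $Q$ is an average of operators $P_t$ with $t\ge\varepsilon^2$. In particular, $T$ has positive volume.

Choose $r$ so that a step of $Q$ is longer than $r$ with probability at most $e^{-K}/2$. Let $T_j$ be the part of $T$ within distance $jr$ of the origin. Its volume grows at most polynomially in $j$, so $0<\operatorname{vol}T_{j+1}\le2\operatorname{vol}T_j$ for some $j$.

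Let $h$ be the indicator of $T_{j+1}$, normalized in $L^2$. Then $\langle h,Qh\rangle\ge e^{-K}/4$. Since $\langle h,P_th\rangle=\int e^{-t|\xi|^2/2}|\hat h(\xi)|^2d\xi$ decreases in $t$,
$$\|P_{\varepsilon^2/2}h\|_2^2=\langle h,P_{\varepsilon^2}h\rangle\ge e^{-K-2}.$$
Let $f$ be $P_{\varepsilon^2/2}h$, normalized in $L^2$. By Jensen's inequality,
$$\exp\big(\varepsilon^2\|\nabla f\|_2^2/2\big)\le\int e^{\varepsilon^2|\xi|^2/2}|\hat f(\xi)|^2d\xi\le e^{K+2}.$$
So $\|\nabla f\|_2^2\le2(K+2)/\varepsilon^2$.

By Cauchy–Schwarz, $f^2\le e^{K+2}P_{\varepsilon^2/2}(h^2)$. Here $P_{\varepsilon^2/2}(h^2)$ is the density of a random point of $T$ plus independent $N(0,\varepsilon^2/2)$ perturbations of its entries. At such a point, $V_4$ is at most $k$ plus the number of perturbations of magnitude above $1$. Each is that large with probability at most $2e^{-1/\varepsilon^2}\le1/(2n)$. Therefore $\int e^{V_4}f^2\le e^{K+k+3}$, and so $\int V_4f^2\le K+k+3$.

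Now apply Lemma 5.1 and use $\log^2n\le1/\varepsilon^2$. ∎

**Putting things together.**

*Proof of Theorem 1.3.* The lower bound is proved in Appendix A. By (5.2) and the hypothesis on $\lambda$, the number $n$ is large and every $S\in\mathcal F$ has at least $4d$ elements.

*A rough estimate.* Let $\varepsilon_0=1/\log n$ and $M=n$. By Lemma 5.2 with $k=0$, a trap in $\Omega_{\mathcal F}^+$ at scale $\varepsilon_0$ would force $\lambda\le17C_1d\log^3n$. So there is none, and Theorem 3.2 gives an estimate within $2\varepsilon_0$ of $\beta^*$ with probability at least $1-4/n$.

Round it to the nearest point $\mathbf b$ of a fixed maximal $\varepsilon_0$-separated subset of $\mathbb R^d$. Then $\|\mathbf b-\beta^*\|\le3\varepsilon_0$. At most $7^d$ points of that subset are this close to $\beta^*$.

*One direction at a time.* Fix one of these points $b$. Fix also a vector $u$ from a $1/2$-net of the unit sphere of size at most $5^d$. Write $\beta^*-b=\theta u+z$ with $z\perp u$. Then
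$$\mathbf y-\mathbf Xb=(\mathbf Xu)\,\theta+(\eta+\mathbf Xz)$$
is a one-dimensional regression problem whose noise is independent of its Gaussian design $\mathbf Xu$. Each entry of $\mathbf Xz$ exceeds $1$ in magnitude with probability at most $n^{-2}$. So the noise lies in the closed set $\Omega'=\{V_2\le d\}$ except with probability $n^{-d-1}$.

We apply Theorem 3.2 to $\Omega'$ in dimension one, with
$$M=35^dn,\qquad K=17\log M=O(d+\log n),\qquad\varepsilon^2=2C_1K/\lambda .$$
The hypothesis on $\lambda$ gives $\varepsilon\le1/\log n$, and (5.2) gives $M\varepsilon\ge2$. Every vector in $\Omega'$ has at least three entries of magnitude at most $2$. By Lemma 5.2 with $k=d$, a trap in $(\Omega')^+$ would give $\lambda\le\lambda/2+C_1d\log^2n$, which is false. We obtain an estimate $\hat{\boldsymbol\theta}(b,u)$ within $2\varepsilon$ of $\theta$, except with probability $4/M+n^{-d-1}$.

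*Combining the directions.* With probability at least $1-5/n$, this holds for all of the at most $35^d$ pairs $(b,u)$. Output a minimizer $\hat{\boldsymbol\beta}$ of
$$\max_u\big|\langle\beta-\mathbf b,u\rangle-\hat{\boldsymbol\theta}(\mathbf b,u)\big|.$$
Then $|\langle\hat{\boldsymbol\beta}-\beta^*,u\rangle|\le4\varepsilon$ for all $u$ in the net. Hence $\|\hat{\boldsymbol\beta}-\beta^*\|\le8\varepsilon$ with probability at least $1-9/n$. ∎

## A Lower bounds

All our lower bounds come from one application of Assouad's method.

**Lemma A.1** (Lower bound from Fisher information). *Let $\mathbf X$ be regular and let $|W|\le d/2$. Let $\boldsymbol\eta$ vanish on $W$ and have density $f^2$ on the other coordinates, where $f\in H^1$. Suppose $\mathbb P(\boldsymbol\eta\in\Omega)\ge0.9$. If $f$ is a product function or the rows of $\mathbf X$ are centered, then $R(\Omega)\ge cd/\|\nabla f\|_2^2$.*

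*Proof.* Take any $s>0$ with $s\|\nabla f\|_2\le0.05$. Let $d'=\lceil d/2\rceil$, and choose orthonormal vectors $\mathbf u_1,\dots,\mathbf u_{d'}$ in the kernel of the submatrix $\mathbf X_W$, depending only on $\mathbf X_W$. Draw $\boldsymbol\eta$, uniform signs $\boldsymbol\xi_j$ and $\mathbf b\sim N(0,\rho^2\mathrm{Id})$ independently of each other and of $\mathbf X$. Set
$$\boldsymbol\beta^*=\mathbf b+s\sum_j\boldsymbol\xi_j\mathbf u_j .$$
As $\rho\to\infty$, the pair $(\mathbf X,\boldsymbol\beta^*)$ becomes independent up to vanishing total variation. So an estimator that guarantees squared error $r$ on $\Omega$ exceeds $r$ here with probability at most $0.2+o(1)$.

Given $\mathbf X$, $\mathbf b$ and the other signs, flipping $\boldsymbol\xi_j$ shifts $\mathbf y$ by $\mathbf v=\pm2s\mathbf X\mathbf u_j$, which vanishes on $W$. The total variation distance between the two laws is at most
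$$\|f-f(\cdot-\mathbf v)\|_2\le\|\langle\nabla f,\mathbf v\rangle\|_2 .$$
Under either hypothesis, the cross terms vanish in the mean square of the right side. Its expectation is therefore at most $2s\|\nabla f\|_2\le0.1$.

Hence the sign of $\langle\hat{\boldsymbol\beta}-\mathbf b,\mathbf u_j\rangle$ differs from $\boldsymbol\xi_j$ with probability at least $0.45$. With probability at least $0.35$, at least a tenth of the signs are wrong, and each wrong sign adds at least $s^2$ to the squared error. So $r\ge0.1\,d's^2$. ∎

For independent Gaussian noise, $\|\nabla f\|_2^2=\frac14\sum_{\sigma_i>0}\sigma_i^{-2}$. This gives the lower bound in Theorem 1.1. Taking $f$ from the definition of $\lambda(\mathcal F)$ gives the lower bound in Theorem 1.3.

## B Families of inlier sets

*Proof of Corollary 1.2.* Let $p$ attain $N(\mathcal F)$. After an arbitrarily small increase, all $p_i$ are positive. Let
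$$f_i(x)=\sqrt{p_i}\cos(\pi p_ix/2)\,1_{|x|\le1/p_i}.$$
Then $f_i^2$ is the classical density of least Fisher information on an interval (see [Bic81]). It gives mass at least $p_i$ to $[-1,1]$, and $\|f_i'\|_2^2=\pi^2p_i^2/4$. Lemma A.1 with $f=\prod_if_i$ gives the lower bound.

Conversely, let $\sigma$ be admissible for $N_k(\Omega_{\mathcal F})$. Under this noise, entry $i$ is an inlier with probability at most $\min\{1,1/\sigma_i\}$. So $N(\mathcal F)\le N_k(\Omega_{\mathcal F})+k$. When $N(\mathcal F)\ge2k$, Theorem 1.1 gives the upper bound. ∎

**Cardinality.** Markov's inequality forces $\sum_ip_i\ge0.9\alpha n$, and so $\|p\|^2\ge0.81\alpha^2n$. The choice $p_i=\min\{1,C\alpha\}$ matches this bound.

**Paths.** One row of the grid gives $N(\mathcal F)\le L$. Suppose $\|p\|^2\le L/(2\cdot64^2)$. Then at most $L/2$ pixels have $p_i>1/64$. A crossing contains a self-avoiding path of $L$ pixels that starts on the left side. There are at most $L4^{L-1}$ such paths, and each is present with probability at most $8^{-L}$. So a crossing has probability at most $1/8$.

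**Cycles.** Let $P$ be the symmetric matrix of edge probabilities. The expected number of $\ell$-cycles is at most
$$\operatorname{tr}P^\ell\le\|P\|_F^\ell=(2\|p\|^2)^{\ell/2},$$
and it must be at least $0.9v/\ell$. So $N(\mathcal F)\gtrsim v^{2/\ell}$. For fixed $\ell$, the threshold for a factor of $\ell$-cycles in $G(v,p)$ is $\Theta\big(v^{-1+1/\ell}(\log v)^{1/\ell}\big)$ [JKV08]. This gives $N(\mathcal F)=O\big((v\log v)^{2/\ell}\big)$.
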